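# The Computational Price of Epistemic Uncertainty in Set-Valued Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When class probabilities are known, the set of classes with the highest expected utility is found by sorting. Often a learner only has a set of plausible distributions, such as the members of an ensemble, and seeks the prediction with the highest worst-case expected utility. We determine how well this problem can be solved efficiently. Sorting the classes by the solution of a linear program gives sets whose sizes and worst-case coverages obey a simple inequality, and we prove that improving on this inequality is NP-hard. For the F$_\beta$-measure and other standard utilities, this gives the unavoidable loss in closed form. Its maximum is $\varepsilon/e$ in units of coverage, where $\varepsilon$ is the probability mass on which the distributions disagree. We also obtain the exact approximation threshold of every positive, continuous, nonincreasing utility of the relative set size. For 2-monotone lower probabilities the threshold is different, and the same algorithm attains it.

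**Keywords:** Set-valued prediction · Credal sets · Maximin expected utility · Hardness of approximation

## 1 Introduction

A classifier that cannot single out one class can still be useful by returning a short list. Its hesitation has two possible sources. The classes may overlap, which is aleatoric uncertainty, or their probabilities may be unknown, which is epistemic uncertainty (Hüllermeier and Waegeman 2021). A physician who consults several diagnostic models meets both: each model spreads its mass over several diseases, and the models disagree. A useful list should be good whichever model is right.

To make this formal, fix an instance and let $\mathcal Y$ be a set of $K$ classes. A nonempty prediction $Y\subseteq\mathcal Y$ earns $g(|Y|)$ if it contains the true class and $0$ otherwise, where $g$ is positive and nonincreasing. An example is the F$_\beta$-measure $g(s)=(1+\beta^2)/(\beta^2+s)$.

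Mortier et al. (2019) study the case of a known class distribution $P$. They show that $g(|Y|)P(Y)$ is maximized by the $s$ most probable classes for some $s$, and that the search over $s$ can stop early if $1/g$ is convex. They leave representations of epistemic uncertainty as future work. This paper addresses that question under the maximin criterion.

### 1.1 Set-based maximin utility

A *credal set* $\mathcal P$ is a nonempty closed convex set of distributions on $\mathcal Y$ (Walley 1991). The *lower probability*, or worst-case coverage, of $Y$ is $\underline P(Y)=\min_{P\in\mathcal P}P(Y)$. The maximin criterion (Gilboa and Schmeidler 1989) asks for a nonempty set that maximizes

$$U(Y)=g(|Y|)\,\underline P(Y).\tag{1}$$

An algorithm has *factor* $\rho$ if its output always has utility at least $\max_YU(Y)/\rho$. We measure disagreement by the *epistemic mass* $1-\sum_c\underline P(\{c\})$, which vanishes exactly when $\mathcal P$ is a single distribution.

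We use two input models. An *ensemble* is an explicit list of rational distributions, and $\mathcal P$ is their convex hull. In the *oracle model*, $\mathcal P$ is a rational polytope, and one call returns a minimizer over $\mathcal P$ of a given linear function. We assume that utilities can be compared in polynomial time.

### 1.2 Contributions and outline

Our central result is an inequality between set sizes and lower probabilities that can be achieved in polynomial time (Theorem 1), together with a matching NP-hardness result (Theorem 2). Neither statement involves a utility function.

For the F$_\beta$-measure, a consequence is as follows. If the epistemic mass is at most $\varepsilon$, one can efficiently find $\hat Y$ such that

$$U(\hat Y)\ \ge\ g(|Y|)\left(\underline P(Y)-\frac{\varepsilon}{e}\right)\qquad\text{for all nonempty }Y.$$

Unless P = NP, the constant $1/e$ cannot be lowered for any $\varepsilon>0$. Theorem 3 gives the exact loss at every coverage level. Theorem 4 gives the best possible factor for utilities of the relative size $|Y|/K$. Theorem 5 does the same for 2-monotone lower probabilities, in the oracle model. There, exact solutions come from *concavity* of $1/g$, the reverse of the condition used for a single distribution.

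Section 2 contains these results and Section 3 the algorithms. Section 4 discusses earlier work. Three secondary lower bounds are proved in the appendix.

## 2 Theoretical results

We begin with results that hold for all utilities, and then specialize the utility and the credal set.

### 2.1 General results

Without a single distribution, we need other scores by which to sort the classes. Write $\langle\pi,P\rangle=\sum_c\pi_cP(c)$.

**Definition 1.** For $s\in\{1,\dots,K\}$, the *scores for size $s$* are an optimal solution $\pi$ of

$$\max\Big\{\min_{P\in\mathcal P}\langle\pi,P\rangle\ :\ \pi\in[0,1]^K,\ \sum_c\pi_c=s\Big\}.\tag{2}$$

Sort the classes by decreasing score, and let $Y^s_j$ consist of the first $j$ of them. The sets $Y_j^s$ with $1\le j,s\le K$ are the *candidates*. We write $\hat Y$ for a candidate of highest utility.

For $0<v\le1$, define the nonincreasing function

$$\tau_v(q)=\begin{cases}\dfrac{v-q}{1-q}&\text{if }0\le q<v,\\[4pt] 0&\text{if }q\ge v.\end{cases}$$

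**Theorem 1.** *If some set of size $s$ has lower probability at least $v$, then*

$$\sum_{j=0}^{K-1}\tau_v\big(\underline P(Y^s_j)\big)\ \le\ s.\tag{3}$$

*Proof.* The indicator vector of that set is feasible in (2), so $\langle\pi,P\rangle\ge v$ for all $P\in\mathcal P$. Number the classes so that $\pi_1\ge\dots\ge\pi_K$. Fix $j<K$, put $q=\underline P(Y_j^s)$, and choose $P\in\mathcal P$ with $P(Y_j^s)=q$. Then

$$v\le\langle\pi,P\rangle\le q+(1-q)\pi_{j+1},$$

so $\pi_{j+1}\ge\tau_v(q)$. Summing over $j$ gives (3). ∎

Theorem 1 can be read as a certificate. Let $F$ be nondecreasing, and suppose that every candidate of size $j$ has lower probability at most $F(j/K)$. Then every set of lower probability at least $v$ has relative size at least $\int_0^1\tau_v(F(z))\,dz$. We will show that, for every $F$, no efficient algorithm can certify more. We use the following published result.

**Lemma 1** (Guruswami and Lee 2018, Theorem 1.1). *Fix integers $k,Q\ge2$ and $\eta>0$. Given a $Qk$-uniform hypergraph, it is NP-hard to distinguish two cases.*

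- *Yes: the vertices can be coloured with $k$ colours so that every colour occurs at least $Q-1$ times in every edge.*
- *No: every set containing at least an $\eta$ fraction of the vertices contains an edge.*

We state it for unweighted vertices, since weights can be removed by the usual duplication of vertices.

**Theorem 2.** *Fix $v,\delta\in(0,1)$ and a nondecreasing $F:[0,\infty)\to[0,1]$ with $F(1)=1$. Given an ensemble on $K\ge1/\delta$ classes, it is NP-hard to distinguish two cases.*

- *Yes: some $Y$ satisfies $\underline P(Y)\ge v$ and $\displaystyle\frac{|Y|}K\le\int_0^1\tau_v(F(z))\,dz+\delta$.*
- *No: every $Y$ satisfies $\underline P(Y)\le F\big((1+\delta)|Y|/K\big)$.*

*Proof.* Put $\eta=\delta/4$, $k=Q=\lceil2/\eta\rceil$ and $D=\lceil1/\eta\rceil$. Let $H$ be an instance of Lemma 1 with $N$ vertices. The classes are the vertices of $D$ disjoint copies $H_0,\dots,H_{D-1}$ of $H$, together with one more class $c^*$. Thus $K=DN+1>1/\eta$.

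Since $\tau_v$ is continuous, we can fix rational constants $q_d$ with

$$0\le q_d\le F(d/D),\qquad \tau_v(q_d)\le\tau_v(F(d/D))+\eta .$$

For each $d$ and each edge $E$ of $H_d$, the ensemble has a member $P_{d,E}$. It gives mass $q_d$ to $c^*$ and spreads the rest uniformly over $E$. The construction takes polynomial time.

*Yes case.* We first show that for every $t\in[0,1]$, some set of at most $(t+\eta)N$ vertices of $H$ contains at least a $t$ fraction of every edge. Take the union of the $j=\min\{k,\lceil tk\rceil+1\}$ smallest colour classes. Its size is at most $jN/k\le(t+\eta)N$. If $j=k$, it contains every edge. Otherwise, it contains a fraction at least $j(k-1)/k^2\ge(j-1)/k\ge t$ of every edge.

Let $Y$ consist of $c^*$ and of such a set in each $H_d$, with $t=\tau_v(q_d)$. Then

$$P_{d,E}(Y)\ge q_d+(1-q_d)\tau_v(q_d)\ge v$$

for every member. The function $\tau_v\circ F$ is monotone with values in $[0,1]$, so its left Riemann sum with $D$ intervals exceeds its integral by at most $1/D\le\eta$. Therefore

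$$|Y|\le1+N\sum_{d=0}^{D-1}\big(\tau_v(F(d/D))+2\eta\big)\le\Big(\int_0^1\tau_v(F(z))\,dz+4\eta\Big)K.$$

*No case.* Fix $Y$. Call a copy *full* if $Y$ contains more than $(1-\eta)N$ of its vertices. Let $d$ be the index of the first copy that is not full, or $d=D$ if all are full. Then $|Y|\ge(1-\eta)dN$. Since $DN\ge(1-\eta)K$,

$$\frac dD\le\frac{|Y|}{(1-\eta)^2K}\le(1+\delta)\frac{|Y|}K.$$

It remains to show $\underline P(Y)\le F(d/D)$. This is trivial for $d=D$. For $d<D$, at least $\eta N$ vertices of $H_d$ lie outside $Y$, and they contain an edge $E$. Hence $\underline P(Y)\le P_{d,E}(Y)\le q_d\le F(d/D)$. ∎

As a first application, suppose that coverage $v$ is attainable with $s$ classes, and let $0<q<v<1$. By (3), the first set $Y_j^s$ with lower probability at least $q$ has at most $s(1-q)/(v-q)$ classes. Theorem 2, with $F$ equal on $[0,1)$ to a constant just below $q$, shows that achieving any smaller multiple of $s$ is NP-hard. For example, if $s$ classes can guarantee 95% coverage, an efficient algorithm can guarantee 90% with $2s$ classes, and the factor 2 is optimal.

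### 2.2 Considerations for specific utility functions

Put $w(0)=0$ and $w(j)=1/g(j)$. Let $\bar w$ be the least concave function on $[0,K]$ with $\bar w(j)\ge w(j)$ for $j=0,\dots,K$.

**Definition 2.** A utility is *$(1/x)$-concave* if $\bar w(j)=w(j)$ for all $j$. A utility defined on all positive integers is *harmonic* if $s\,g(s)$ is nondecreasing and has a finite limit $\Lambda$.

Precision, $g(s)=1/s$, and the F$_\beta$-measure have both properties. The exponential, logarithmic and credal utilities listed by Mortier et al. (2019) are harmonic. The usual credal utilities are $g_{65}(s)=1.6/s-0.6/s^2$ and $g_{80}(s)=2.2/s-1.2/s^2$.

**Lemma 2.** *If $\pi$ is the score vector for size $s$, then*

$$U(\hat Y)\ \ge\ \frac1{\bar w(s)}\int_0^1\underline P(\{c:\pi_c>t\})\,dt.$$

*Proof.* Each level set $Z_t=\{c:\pi_c>t\}$ is empty or a candidate, so $\underline P(Z_t)\le U(\hat Y)\,\bar w(|Z_t|)$. Integrate over $t$ and apply Jensen's inequality, using $\int_0^1|Z_t|\,dt=s$. ∎

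For $v,\varepsilon\in(0,1]$, define

$$\Gamma(v,\varepsilon)=m\ln\frac{\varepsilon}{m},\qquad m=\operatorname{median}\{\varepsilon-v,\ \varepsilon/e,\ 1-v\},\tag{4}$$

with $\Gamma=0$ if $m=0$. The next theorem identifies $\Gamma$ as the coverage that an efficient algorithm must give up.

**Theorem 3.** *Consider credal sets of epistemic mass at most $\varepsilon$. Write $\Gamma=\Gamma(v,\varepsilon)$, and let $Y$ range over the sets with $\underline P(Y)\ge v$.*

*(a) For every utility, $U(\hat Y)\ge(v-\Gamma)/\bar w(|Y|)$.*

*(b) For every harmonic utility and $\delta>0$, a polynomial-time algorithm guarantees utility at least $(v-\Gamma-\delta)\,g(|Y|)$.*

*(c) For every harmonic utility, $\delta>0$, $v<1$ and rational $\varepsilon$, it is NP-hard to guarantee utility at least $(v-\Gamma+\delta)\,g(|Y|)$ on ensembles.*

*Proof.* We use the increasing function

$$\psi(b)=\int_0^b\frac{b-t}{1-t}\,dt=b+(1-b)\ln(1-b),\qquad 0\le b\le1.$$

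(a) Scaling down the vector $(\underline P(\{c\}))_c$ gives a nonnegative vector $p^0$ of total mass $1-\varepsilon$ that lies below every $P\in\mathcal P$. Hence $P=p^0+\varepsilon Q_P$ for a distribution $Q_P$. Let $\pi$ be the scores for size $|Y|$, and put

$$a=\langle\pi,p^0\rangle\in[0,1-\varepsilon],\qquad b=\min_{P\in\mathcal P}\langle\pi,Q_P\rangle\in[0,1].$$

Then $a+\varepsilon b\ge v$. For $t<1$ and every $P$, we have $b\le t+(1-t)Q_P(Z_t)$. Consequently

$$\int_0^1\underline P(Z_t)\,dt\ \ge\ a+\varepsilon\psi(b).$$

Decrease $a$ and $b$ within their ranges until $a+\varepsilon b=v$. This can only decrease the right-hand side. With $m=\varepsilon(1-b)$, we then have

$$a=v-\varepsilon+m,\qquad a+\varepsilon\psi(b)=v-m\ln(\varepsilon/m).\tag{5}$$

The range of $a$ gives $\varepsilon-v\le m\le1-v$. The function $m\ln(\varepsilon/m)$ is concave and peaks at $\varepsilon/e$, so it is at most $\Gamma$ for all admissible $m$. Lemma 2 completes the proof.

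(b) For every $j_0$, monotonicity of $g(j)$ and of $jg(j)$ gives

$$w(j)\le w(j_0)+\frac{j}{j_0\,g(j_0)}\qquad\text{for all }j.\tag{6}$$

The right-hand side is affine, so it also bounds $\bar w$. Moreover, $w(s)\ge s/\Lambda$. Choosing first $j_0$ and then $s_0$ large, independently of $K$, yields $\bar w(s)\le(1+\delta)w(s)$ for all $s\ge s_0$. By (a), it suffices to return the best among $\hat Y$ and all sets of fewer than $s_0$ classes.

(c) Take $m$ from (4), and put $b=1-m/\varepsilon\in(0,1)$ and $a=v-\varepsilon+m\in[0,1-\varepsilon]$. By (5), $v-\Gamma=a+\varepsilon\psi(b)>0$.

Apply Theorem 2 with coverage $b$, the function $F(z)=\min\{z,1\}$ and a small rational tolerance $\eta$. Let $K_1$ be the number of classes, and put $L=K_1/\varepsilon\ge1/\eta$. Add $\lceil(1-\varepsilon)L\rceil$ new classes. Multiply every member of the ensemble by $\varepsilon$, and spread the remaining mass uniformly over the new classes. The epistemic mass is now at most $\varepsilon$, and each new class has probability at most $1/L$.

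In the No case, every set $Z$ satisfies

$$\underline P(Z)\le(1+\eta)|Z|/L.\tag{7}$$

In the Yes case, extend the set from Theorem 2 by new classes of total mass at least $a$. At most $aL+2$ of them are needed. The resulting set $Y$ satisfies

$$\underline P(Y)\ge a+\varepsilon b=v,\qquad |Y|\le s':=\lfloor(v-\Gamma+3\eta)L\rfloor.$$

An algorithm with the guarantee in (c) would return a set $Z$ with

$$U(Z)\ \ge\ (v-\Gamma+\delta)\,g(s')\ \ge\ \frac{v-\Gamma+\delta}{v-\Gamma+3\eta}\cdot\frac{s'g(s')}{L}.$$

As $\eta\to0$, we have $s'g(s')\to\Lambda$ uniformly over instances. So for small $\eta$, $U(Z)>(1+\eta)\Lambda/L$. Since $g(|Z|)\le\Lambda/|Z|$, the set $Z$ violates (7). Testing (7) on the output therefore distinguishes the two cases. ∎

We always have $\Gamma\le\varepsilon/e$, with equality for $\varepsilon(1-1/e)\le v\le1-\varepsilon/e$. If the models agree on 90% of the mass, the loss is thus below 3.7 percentage points of coverage, however many classes and models there are. With no assumption on agreement, the attainable fraction of $v\,g(|Y|)$ is $\psi(v)/v$. This is about $0.74$ for $v=0.9$ and $0.95$ for $v=0.99$. It tends to zero with $v$, so no harmonic utility admits a constant factor on all ensembles unless P = NP.

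A second group of utilities depends on the relative size of the prediction. A *profile* is a continuous nonincreasing function $G:[0,1]\to(0,1]$, and it defines the utility $g(s)=G(s/K)$. Put

$$\sigma(v,\lambda)=\int_0^1\tau_v\Big(\frac{\lambda}{G(z)}\Big)dz,\qquad \rho(G)=\sup_{0<v<1,\ \lambda\ge G(1)}\frac{v\,G(\sigma(v,\lambda))}{\lambda}.$$

**Theorem 4.** *For every profile $G$, the prediction $\hat Y$ has factor $\rho(G)$ on all credal sets. Achieving any smaller constant factor on ensembles is NP-hard.*

*Proof.* Let $Y$ be optimal, $s=|Y|$ and $\lambda=U(\hat Y)$. Since $\mathcal Y$ is a candidate, $\lambda\ge G(1)$. Also $\underline P(Y_j^s)\le\lambda/G(j/K)$ for all $j$. For $0<v<\underline P(Y)$, Theorem 1 and monotonicity of the integrand give

$$\frac sK\ge\frac1K\sum_{j=0}^{K-1}\tau_v\Big(\frac\lambda{G(j/K)}\Big)\ge\sigma(v,\lambda).$$

Hence $v\,G(s/K)\le\rho(G)\lambda$. Letting $v$ increase to $\underline P(Y)$ proves the first claim.

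For the second, fix $v$ and $\lambda$ that nearly attain the supremum. Apply Theorem 2 with $F(z)=\min\{1,\lambda/G(\min\{z,1\})\}$. In the Yes case, the optimal utility is at least $v\,G(\min\{1,\sigma(v,\lambda)+\delta\})$. In the No case, it is at most

$$\lambda\max_{z\in[0,1]}\frac{G(z)}{G(\min\{1,(1+\delta)z\})}.$$

The function $G$ is positive and uniformly continuous. Hence the ratio of these two bounds tends to $v\,G(\sigma(v,\lambda))/\lambda$ as $\delta\to0$. ∎

The generalized reject option of Mortier et al. (2019) corresponds to $G(z)=1-\alpha z^\beta$ with $\alpha<1$, up to replacing $(s-1)/(K-1)$ by $s/K$. For $G(z)=1-z/2$, the integral is elementary and the supremum is attained at $\lambda=1/2$. This gives

$$\rho(G)=\max_{1/2\le v<1}v\Big[1+(1-v)\Big(2+\ln\frac v{1-v}\Big)\Big]\approx1.34.$$

### 2.3 Considerations for specific credal sets

**Definition 3.** A credal set is *2-monotone* if it has the form $\{P:P(Y)\ge f(Y)\text{ for all }Y\}$, where $f$ is monotone, $f(\emptyset)=0$, $f(\mathcal Y)=1$, and $f$ is supermodular:

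$$f(Y\cup Z)+f(Y\cap Z)\ge f(Y)+f(Z).$$

Examples include belief functions and probability intervals. For every ordering of the classes, the increments of $f$ along its prefixes form a distribution in the credal set (Shapley 1971). Hence $\underline P=f$. Ordering the classes by decreasing coefficients gives a minimizer of any linear function.

For a profile $G$, let $\overline W$ be the least concave majorant of $1/G$ on $[0,1]$, and put

$$\kappa(G)=\max_{z\in[0,1]}G(z)\overline W(z).$$

**Theorem 5.** *Consider 2-monotone credal sets.*

*(a) For every utility and nonempty $Y$, we have $U(\hat Y)\ge\underline P(Y)/\bar w(|Y|)$. In particular, $\hat Y$ maximizes (1) for $(1/x)$-concave utilities, and it has factor $\kappa(G)$ for every profile $G$.*

*(b) For every profile $G$, an algorithm that achieves a constant factor below $\kappa(G)$ with probability at least $1/2$ needs $2^{\Omega(K)}$ oracle calls.*

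*Proof.* (a) Let $\pi$ be the scores for size $|Y|$, and let $P$ be the distribution of increments of $f$ along their ordering. Then $P(Z_t)=\underline P(Z_t)$ for every level set $Z_t$. The integral in Lemma 2 therefore equals $\langle\pi,P\rangle\ge\underline P(Y)$. For a profile, use $\bar w(s)\le\overline W(s/K)$.

Part (b) is proved in Appendix A. ∎

A profile thus admits efficient exact optimization over 2-monotone credal sets if and only if $1/G$ is concave. For $G(z)=1-z/2$, the threshold drops from about $1.34$ to $\kappa(G)=9/8$.

The F$_\beta$ family occupies a special position. Together with its limits, precision and recall, it contains all utilities with $g(1)=1$ that are both $(1/x)$-concave and $(1/x)$-convex, since these conditions force $1/g$ to be affine. The numerically similar utilities $g_{65}$ and $g_{80}$ behave differently. The enumeration used in Theorem 3(b) achieves factor $1+\delta$ for them on 2-monotone credal sets, but exact optimization is NP-hard already for belief functions (Appendix B).

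At the other extreme, we can ask for the best factor when nothing is assumed about the credal set.

**Theorem 6.** *For every harmonic utility, $\hat Y$ has factor $2\sqrt K$ on all credal sets. An algorithm that makes $T\ge2$ oracle calls and succeeds with probability greater than $1/2$ has factor $\Omega(\sqrt{K/\ln T})$.*

*Proof.* Let an optimal set have size $s$ and lower probability $v$. Taking $j_0=s$ in (6) gives $\bar w(s)\le2w(s)$. Since $\psi(v)\ge v^2/2$, Theorem 3(a) with $\varepsilon=1$ gives $U(\hat Y)\ge v^2g(s)/4$. Also $U(\hat Y)\ge g(K)\ge g(s)/K$. The geometric mean of these two bounds is $v\,g(s)/(2\sqrt K)$. The lower bound is proved in Appendix A. ∎

## 3 Algorithmic solutions

The following procedure computes $\hat Y$. It does not need to know $v$ or $\varepsilon$. The candidates do not depend on $g$, so they can be reused when the utility changes.

**Algorithm 1** (input: $\mathcal P$ and $g$)

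1. For $s=1,\dots,K$, solve (2) and sort the classes by decreasing score.
2. Compute the lower probability of every nonempty prefix of each ordering.
3. Return the prefix with the highest utility (1).

In the oracle model, a call with the vector $\pi$ separates over the constraints $\langle\pi,P\rangle\ge\lambda$. The ellipsoid method therefore solves (2) in polynomial time (Grötschel et al. 1988). Two special cases allow more.

### 3.1 Small ensembles

For an ensemble $P_1,\dots,P_M$, problem (2) is an explicit linear program: maximize $\lambda$ subject to $\langle\pi,P_i\rangle\ge\lambda$ and the constraints on $\pi$.

**Proposition 1.** *If Algorithm 1 uses basic optimal solutions, then for every nonempty $Y$,*

$$U(\hat Y)\ge\underline P(Y)\,g(\min\{K,|Y|+M-1\}).$$

*Proof.* Let $s=|Y|$. A basic solution has $K+1$ linearly independent active constraints. At most $M+1$ of them are not bounds on a coordinate, so at most $M$ scores are fractional. If there is a fractional score, at most $s-1$ scores equal one. In either case, the support of $\pi$ has at most $s+M-1$ classes. It is a candidate, and its lower probability is at least $\lambda\ge\underline P(Y)$. ∎

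For $M=1$, this recovers the exact solution for a single distribution. It also shows that the losses in Theorems 3 and 4 need ensembles whose size is at least proportional to that of the predicted set.

### 3.2 Maximum entropy

For 2-monotone credal sets, one ordering serves all sizes and all utilities.

**Proposition 2.** *Let $P^*$ have maximum entropy in a 2-monotone credal set. The best nonempty level set $\{c:P^*(c)\ge t\}$ satisfies the guarantees of Theorem 5(a).*

*Proof.* Call $Z$ *tight* if $P^*(Z)=\underline P(Z)$. By supermodularity, tight sets are closed under union and intersection. Let $T_c$ be the smallest tight set containing $c$. Suppose it contains a class $c'$ with $P^*(c')<P^*(c)$. Every tight set containing $c$ contains $c'$, so moving a little mass from $c$ to $c'$ is feasible. This increases the entropy, a contradiction. Each level set is therefore the union of the sets $T_c$ over its elements, and is tight.

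Let $\lambda$ be the best utility of a level set, and let $\Phi(j)$ be the mass of the $j$ most probable classes under $P^*$. By tightness, $\Phi(j)\le\lambda\bar w(j)$ whenever $j$ is the size of a level set, including $j=0$ and $j=K$. Between consecutive such sizes, $\Phi$ is affine and $\bar w$ is concave, so the inequality holds for all $j$. Finally, $\underline P(Y)\le P^*(Y)\le\Phi(|Y|)$. ∎

For the F$_\beta$-measure, one can therefore solve (1) by running the single-distribution algorithm on $P^*$, provided that classes of equal probability are added together.

## 4 Related work

Size-based utilities were developed by Del Coz et al. (2009) and Zaffalon et al. (2012), and Mortier et al. (2019) gave general algorithms for a single distribution. Tran et al. (2026) combine these utilities with deep ensembles. Ma and Denœux (2021) study set-valued decisions under belief functions, and Zhang et al. (2023) maximize (1) for belief functions obtained from tree ensembles. We are not aware of earlier approximation thresholds for (1).

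Javanmardi et al. (2025) use a linear program closely related to (2) to construct randomized prediction sets from credal sets. Indeed, a random set of size $s$ with inclusion probabilities $\pi$ attains the value of (2) on average over its own randomness. Our lower bounds concern the lower probability of the set that is actually returned.

Maximizing a minimum of additive set functions under a size constraint is a special case of robust submodular maximization. Krause et al. (2008) attain the optimal value with a logarithmically enlarged budget, and show that this enlargement is necessary in general. Theorems 1 and 2 describe the whole trade-off when the enlargement must be independent of the numbers of classes and models.

The exactness statement of Theorem 5(a) extends a result of Kawase and Miyauchi (2018) on densest subgraphs with a concave size function. The tight level sets in Proposition 2 go back to Fujishige (1980), and Nagano et al. (2011) used them for size-constrained optimization. Threshold rounding and the reverse Markov inequality, which underlie our upper bounds, are standard.

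The hardness in Theorem 2 comes from Guruswami and Lee (2018). What we add is a composition that realizes every function $F$ and matches (3). Kumar et al. (2011) relate linear programming gaps to hardness for covering problems under the Unique Games Conjecture, whereas our results for ensembles assume only P ≠ NP. The oracle bounds adapt the hidden-set technique of Svitkina and Fleischer (2011); see also Vondrák (2013).

## 5 Conclusion

Under epistemic uncertainty, sorting the classes and choosing a prefix need not give the best set. With the scores (2), however, it attains the worst-case limit of efficient computation, after enumerating small sets where needed. We determined that limit exactly for harmonic utilities at every coverage and level of disagreement, and for all profiles on ensembles and on 2-monotone credal sets.

Two questions remain open. Theorem 5(b) is an oracle bound, and we do not know whether $\kappa(G)$ is also the NP-hardness threshold for belief functions given by their focal sets. Theorem 6 leaves a gap of order $\sqrt{\ln K}$ for polynomially many calls.

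## References

Del Coz JJ, Díez J, Bahamonde A (2009) Learning nondeterministic classifiers. J Mach Learn Res 10

Fujishige S (1980) Lexicographically optimal base of a polymatroid with respect to a weight vector. Math Oper Res 5(2)

Gilboa I, Schmeidler D (1989) Maxmin expected utility with non-unique prior. J Math Econ 18(2)

Grötschel M, Lovász L, Schrijver A (1988) Geometric Algorithms and Combinatorial Optimization. Springer

Guruswami V, Lee E (2018) Strong inapproximability results on balanced rainbow-colorable hypergraphs. Combinatorica 38(3)

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J Am Stat Assoc 58

Hüllermeier E, Waegeman W (2021) Aleatoric and epistemic uncertainty in machine learning: an introduction to concepts and methods. Mach Learn 110

Javanmardi A, Zargarbashi SH, Thies SMAR, Waegeman W, Bojchevski A, Hüllermeier E (2025) Optimal conformal prediction under epistemic uncertainty. arXiv:2505.19033

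Kawase Y, Miyauchi A (2018) The densest subgraph problem with a convex/concave size function. Algorithmica 80

Krause A, McMahan HB, Guestrin C, Gupta A (2008) Robust submodular observation selection. J Mach Learn Res 9

Kumar A, Manokaran R, Tulsiani M, Vishnoi NK (2011) On LP-based approximability for strict CSPs. In: SODA

Ma L, Denœux T (2021) Partial classification in the belief function framework. Knowl-Based Syst 214

Mortier T, Wydmuch M, Dembczyński K, Hüllermeier E, Waegeman W (2019) Efficient set-valued prediction in multi-class classification. arXiv:1906.08129

Nagano K, Kawahara Y, Aihara K (2011) Size-constrained submodular minimization through minimum norm base. In: ICML

Shapley LS (1971) Cores of convex games. Int J Game Theory 1

Svitkina Z, Fleischer L (2011) Submodular approximation: sampling-based algorithms and lower bounds. SIAM J Comput 40(6)

Tran KD, Nguyen DM, Nguyen VL, Hoang XT, Destercke S, Huynh VN (2026) Compact set-valued deep ensembling in multi-class classification. arXiv:2610.05332

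Vondrák J (2013) Symmetry and approximability of submodular maximization problems. SIAM J Comput 42(1)

Walley P (1991) Statistical Reasoning with Imprecise Probabilities. Chapman and Hall

Zaffalon M, Corani G, Mauá D (2012) Evaluating credal classifiers by utility-discounted predictive accuracy. Int J Approx Reason 53(8)

Zhang H, Quost B, Masson MH (2023) Cautious decision-making for tree ensembles. In: ECSQARU

## Appendix A: Oracle lower bounds

Both proofs compare a fixed instance with one that contains a hidden random set $R$. Fix the algorithm's random choices and run it on the fixed instance. Count the evaluation of its output as one more query. If all these queries have the same answers on the hidden instance, the algorithm returns the same set there, with the same utility. A union bound and averaging over the random choices then give a hard $R$. We use Hoeffding's (1963) inequality for sampling without replacement.

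**Proof of Theorem 5(b).** An oracle call can be answered from $K$ values of $f$, so it suffices to count value queries. We may assume $\kappa(G)>1$. The maximum defining $\kappa(G)$ is then attained at a point $z=(1-r)z_1+rz_2$, where $z_1<z_2$, $0<r<1$ and

$$\overline W(z)=\frac{1-r}{G(z_1)}+\frac r{G(z_2)}.$$

Fix a rational $0<\eta<\min\{r/2,z_2\}$. Choose rationals $r'\in[r-2\eta,r-\eta]$ and $\theta\ge0$ with $0\le G(z_2)/G(z_1)-\theta\le\eta$. For large $K$, take disjoint sets of classes $S$ and $B$ with

$$|S|=\lfloor z_1K\rfloor+1,\qquad |B|=N=\lfloor z_2K\rfloor-|S|.$$

Let $R\subseteq B$ be uniformly random of size $\lceil rN\rceil$, and put $n=\lceil\eta N\rceil$. For $Z\subseteq B$, define

$$h_0(Z)=\min\Big\{1,\frac{|Z|}n\Big\},\qquad h_R(Z)=\min\Big\{1,\ \frac{|Z\cap R|}n+\min\Big\{\frac{|Z\setminus R|}n,\,1-r'\Big\}\Big\}.$$

Both functions are monotone and submodular, because sums and truncations preserve this pair of properties. For $i\in\{0,R\}$, put

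$$f_i(Y)=\mathbf 1[S\subseteq Y]\,\big(1-(1-\theta)\,h_i(B\setminus Y)\big).$$

The second factor is nonnegative, monotone and supermodular. Multiplying by the indicator preserves supermodularity: if at most one of two sets contains $S$, the required inequality follows from monotonicity and nonnegativity. Since $f_i(\emptyset)=0$ and $f_i(\mathcal Y)=1$, both functions satisfy Definition 3.

Given $Z\subseteq B$, fix a set $Z'\subseteq B$ of size $n$ that contains $Z$ or is contained in it. If $|Z'\cap R|\ge r'n$, then $h_R(Z)=h_0(Z)$. A fixed query therefore distinguishes $f_R$ from $f_0$ with probability at most $e^{-2\eta^2n}=2^{-\Omega(K)}$.

Under $f_0$, a set of positive utility contains $S$. If it misses at least $n$ classes of $B$, its utility is at most $\theta G(z_1)\le G(z_2)$. Otherwise, it has at least $(z_2-\eta)K-2$ classes. So every utility is at most $G(z_2-\eta-2/K)$.

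Under $f_R$, the set $S\cup R$ has size $zK+O(1)$ and lower probability at least

$$1-(1-\theta)(1-r')\ge G(z_2)\overline W(z)-3\eta.$$

As $K\to\infty$ and then $\eta\to0$, the ratio of the two utility bounds tends to $G(z)\overline W(z)=\kappa(G)$. ∎

**Proof of the lower bound in Theorem 6.** Put $t=\lceil8\ln(2T+2)\rceil$. We may assume $t\le K/4$, as the claim is otherwise trivial. Take a set $B$ of $N=\lceil\sqrt{tK}\rceil$ classes and a class $c^*\notin B$, and put $v=t/(2N)$.

Let $\mathcal D$ consist of the distributions on $B$ whose probabilities are all at most $2/N$. Let $P^\circ$ be the mixture of the point mass at $c^*$, with weight $v$, and the uniform distribution on $\mathcal Y$. For a uniformly random $R\subseteq B$ of size $t$, define

$$\mathcal P_0=\operatorname{conv}(\mathcal D\cup\{P^\circ\}),\qquad \mathcal P_R=\operatorname{conv}\big(\{P\in\mathcal D:P(R)\ge v\}\cup\{P^\circ\}\big).$$

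The oracle for $\mathcal P_0$ answers each query with a fixed minimizer in $\mathcal D\cup\{P^\circ\}$. The oracle for $\mathcal P_R\subseteq\mathcal P_0$ gives the same answer whenever that answer lies in $\mathcal P_R$. For a fixed $P\in\mathcal D$, the variable $P(R)$ has mean $2v$ and falls below $v$ with probability at most $e^{-t/8}$. Hence all $T+1$ answers agree with probability at least $1/2$.

Under $\mathcal P_0$, a set $Y$ of positive lower probability has more than $N/2$ classes. Since $\underline P(Y)\le P^\circ(Y)\le v+|Y|/K$, its utility is at most $\Lambda(2v/N+1/K)\le2\Lambda/K$. Under $\mathcal P_R$, the set $R\cup\{c^*\}$ has utility at least $v\,g(1)/(t+1)\ge g(1)/(4N)$. The ratio is $\Omega(K/N)=\Omega(\sqrt{K/t})$. ∎

## Appendix B: Credal utilities and belief functions

A belief function assigns probability masses to nonempty *focal sets*. Its lower probability $\underline P(Y)$ is the total mass of the focal sets contained in $Y$.

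**Proposition 3.** *For $g_{65}$ and $g_{80}$, maximizing (1) is NP-hard for belief functions given by their focal sets, even if each focal set has at most three classes.*

*Proof.* Both utilities have $1/g(s)=s^2/(as-b)$ with $a>b>0$, which is strictly convex on $[1,\infty)$. Given a graph $(V,E)$ and $1\le k\le|V|$, let $\ell$ be the tangent of this function at $s=k+1$. Its slope $s(as-2b)/(as-b)^2$ and its intercept $bs^2/(as-b)^2$ are positive. Choose a rational $\eta>0$ of polynomial length such that $\eta|E|<w(j)-\ell(j)$ for all $j\in\{1,\dots,|V|+1\}\setminus\{k+1\}$.

The classes are $V\cup\{c^*\}$. Before normalization, give mass $\ell(1)$ to $\{c^*\}$, mass $\ell(2)-\ell(1)$ to $\{c^*,u\}$ for each vertex $u$, and mass $\eta$ to $\{c^*,u,u'\}$ for each edge $uu'$.

Sets without $c^*$ have utility zero. For the other sets, $U(Y)$ is proportional to

$$\frac{\ell(|Y|)+\eta\,|E(Y)|}{w(|Y|)},$$

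where $E(Y)$ is the set of edges inside $Y$. This ratio is at least one if $|Y|=k+1$, and less than one otherwise. An optimal set therefore selects $k$ vertices that span as many edges as possible, which decides whether the graph has a clique of size $k$. ∎
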